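# Asymptotically minimax mean-variance portfolio selection by double regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Koné (2021) asserts that a doubly regularized portfolio attains the maximum Sharpe ratio and meets its risk constraint in large markets without normality. We determine how fast this can happen, including the constant. We assume i.i.d. returns, a trace condition with exponent $\gamma$, a source condition with exponent $a$, and a moment of some order $k>4$ that is comparable to the second moment for every portfolio. The minimax expected loss in squared Sharpe ratio after $T$ observations is then asymptotic to an explicit constant times $T^{-a/(a+\gamma)}$. A single rule, which uses none of these parameters, achieves the upper bound for every number $N$ of assets. Its risk is within $O_p(\sqrt{\log T/T})$ of the target when the maximum Sharpe ratio stays away from zero and infinity. The matching lower bound holds when $N/T^{\gamma/(a+\gamma)}\to\infty$ and the moment constant is not too small. Neither the source condition nor the moment condition can simply be dropped.

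**Keywords:** Portfolio selection, double regularization, Sharpe ratio, exact minimax constant.
**JEL classification:** C13, C58, G11

## 1 Introduction

The portfolio of Markowitz (1952) depends on a mean and a covariance matrix that investors must estimate. With many assets, the plug-in portfolio earns less and is riskier than it appears (Kan and Zhou (2007), El Karoui (2010)). Pav (2014) bounds the expected Sharpe ratio of a broad class of rules in Gaussian markets and shows that the loss grows with the dimension. Some structure is therefore needed.

One kind of structure is sparsity. Ao, Li, and Zheng (2019) prove that a Lasso portfolio asymptotically attains the maximum expected return and the target risk when returns are normal and the optimal weights are sparse.

Another kind is spectral. Carrasco, Koné, and Noumon (2019) regularize the inverse covariance matrix. Koné (2021) also regularizes the scale of the portfolio, and his Proposition 2 asserts efficiency without normality under a trace condition. Kelly, Malamud, Pourmohammadi, and Trojani (2023) combine ridge portfolios to approximate general shrinkage functions. In the regime where $N$ is proportional to $T$, Lu, Yang, and Zhang (2024) compute limiting Sharpe ratios, and Hong, Li, and Pan (2026) estimate the maximum Sharpe ratio.

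More is known for regression. Optimal rates under source and spectral conditions are due to Caponnetto and De Vito (2007) and Blanchard and Mücke (2018). Mollenhauer, Mücke, Meunier, and Gretton (2025) allow heavy-tailed noise. Cheng and Montanari (2022) and Cheng (2026) give sharp risk formulas for given filters under sub-Gaussian or convex concentration, and Lu, Goodhill, and Hu (2026) study data-driven optimal filters in the proportional regime. Exact minimax constants go back to Pinsker (1980); see Meister (2011) for functional regression and Dicker (2016) for spheres. These results concern noise that is centered given the regressors. In the regression form of the portfolio problem, the response is the constant one and the residual is a function of the regressors.

This paper solves the asymptotic minimax problem for Koné's economy. Let $\theta$ be the maximum squared Sharpe ratio. Let $\tau$ and $S$ be the bounds in the trace and source conditions, let $v$ be a noise level (equal to $1/(1+\theta)$ for normal returns), and put $p=\gamma/(a+\gamma)$. Under Assumptions A–C below, and the restrictions on $N$ and the moment constant in Proposition 4, the minimax expected loss in squared Sharpe ratio is asymptotic to

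$$
(1+\theta)^2\,p^p(1-p)^{1-p}\left[S^p\tau^{1-p}-\Big(\frac{\theta}{1+\theta}\Big)^{p}\right]\Big(\frac vT\Big)^{1-p}. \tag{1}
$$

The worst case is taken over all admissible spectra and distributions. The exponent agrees with the regression rate. To our knowledge the constant, the lower bound for portfolios, and adaptive attainment under finitely many moments are new.

We also correct the earlier efficiency statement. Under the trace condition alone, no rule is efficient in all markets (Proposition 5). Proposition 3 gives a valid replacement, with rates.

Our rule is a double regularization, but it differs from Koné's. The first level computes ridge portfolios. The second estimates their weights and the scale on a small held-out sample. The use of ridge combinations as a universal approximator is due to Kelly et al. (2023), and the regression on a constant to Britten-Jones (1999). Held-out linear aggregation goes back to Nemirovski (2000), and Dalalyan and Salmon (2012) use aggregation for sharp adaptation. Our choice of filter is analogous to the optimal filters for deterministic inverse problems in Tautenhahn (1998).

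Section 2 describes the economy and the rule. Sections 3 and 4 treat the two levels, and Section 5 concludes. Section 6 contains the proofs.

## 2 The economy and the estimation method

### 2.1 The economy

The excess returns $r_1,\dots,r_T\in\mathbb R^N$ are i.i.d. copies of $r$, with mean $\mu\neq0$ and positive definite covariance matrix $\Sigma$. Their law, which we call the market, may depend on $T$. Put

$$
\Omega=Err',\quad \beta=\Omega^{-1}\mu,\quad \varepsilon=1-\beta'r,\quad \theta=\mu'\Sigma^{-1}\mu,\quad h=\frac{\theta}{1+\theta}.
$$

Write $\|b\|_\Omega^2=b'\Omega b$. Then $E[\varepsilon r]=0$, $\|\beta\|_\Omega^2=h$ and $E\varepsilon^2=1-h$.

For a risk constraint $\sigma$, the efficient portfolio is $r_c\beta$ with $r_c=\sigma(1+\theta)/\sqrt\theta$. Its expected return is $\sigma\sqrt\theta$. The Sharpe ratio of $w$ is $SR(w)=w'\mu/\sqrt{w'\Sigma w}$, with $SR(0)=0$, and its loss is

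$$
\ell(w)=\theta-\max\{SR(w),0\}^2 .
$$

A rule is any measurable function of the sample with values in $\mathbb R^N$.

### 2.2 The assumptions

Let $(\lambda_i,\phi_i)$ be the eigenpairs of $\Omega/N$. Put $h_i=N\lambda_i(\phi_i'\beta)^2$, so that $\sum_ih_i=h$.

**Assumption A.** $\sum_i\lambda_i^\gamma\le\tau$, where $0<\gamma\le1$.

**Assumption B.** $\sum_ih_i\lambda_i^{-a}\le S$, where $a>0$.

**Assumption C.** For some $k>4$, $\kappa\ge1$, $v>0$ and all $u\in\mathbb R^N$,

$$
\|u'r\|_{L^k}\le\kappa\|u\|_\Omega,\qquad E[\varepsilon^2(u'r)^2]\le v\|u\|_\Omega^2 .
$$

For bounded $\theta$, Koné's Assumptions A and B are the cases $\gamma=1$ and $a=\nu+1>1$. In Assumption C, the first inequality implies the second with $v=\kappa^2(1+\kappa)^2$, so the second only names the noise level. Normal returns satisfy it with $v=1/(1+\theta)$ (Lemma 3). Skewness and nonlinear dependence across assets are allowed.

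We use the effective dimension and the ridge bias,

$$
d(\alpha)=\sum_i\frac{\lambda_i}{\lambda_i+\alpha},\qquad B(\alpha)=\sum_i\frac{h_i\alpha^2}{(\lambda_i+\alpha)^2}.
$$

Under Assumptions A and B,

$$
d(\alpha)\le\tau\alpha^{-\gamma},\qquad B(\alpha)\le S\alpha^{a/2}+\alpha. \tag{2}
$$

The first bound uses $x/(1+x)\le x^\gamma$. For the second, split the sum at $\lambda_i=\sqrt\alpha$.

### 2.3 The regularization method

Write $T=n+m$ and choose a grid $\mathcal G$ of $K$ positive numbers.

*First level.* Let $\hat\mu$ and $\hat\Omega$ be the sample moments of $r_1,\dots,r_n$. Compute

$$
\hat\beta_\alpha=(\hat\Omega+N\alpha I)^{-1}\hat\mu,\qquad \alpha\in\mathcal G,
$$

and let $\mathcal V$ be the span of these vectors.

*Second level.* Let $\hat b$ minimize $\sum_{t>n}(1-b'r_t)^2$ over $b\in\mathcal V$, taking the shortest minimizer. Put

$$
\hat h=\frac1m\sum_{t>n}\hat b'r_t,\qquad \hat\theta=\frac{\hat h}{1-\hat h},\qquad \hat\omega=\sigma\frac{1+\hat\theta}{\sqrt{\hat\theta}}\,\hat b .
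$$

The normal equations give $\hat h\in[0,1]$. If $\hat h\in\{0,1\}$, set $\hat\theta=1$.

All asymptotic statements use

$$
m=\lceil T/\log T\rceil,\qquad \mathcal G=\{e^{-j/\log T}:\ j=0,1,\dots,\lfloor\log^3T\rfloor\}. \tag{3}
$$

Apart from $\sigma$, the rule then depends only on the data.

## 3 First level of regularization

An exact constant requires an expansion of the ridge portfolio whose remainder is negligible in mean square. Put

$$
\beta_\alpha=(\Omega+N\alpha I)^{-1}\mu,\qquad \bar z=\frac1n\sum_{t\le n}r_t\varepsilon_t,\qquad \chi=\min\{1,(k-4)/4\}.
$$

Let $\mathcal E_\alpha$ be the event $\hat\Omega+N\alpha I\succeq\frac12(\Omega+N\alpha I)$. These events increase with $\alpha$. The positive constants $C$ and $c_0$ depend only on $k$ and $\kappa$.

**Proposition 1.** *Under Assumption C, let $\alpha>0$ and $\max\{1,d(\alpha)\}\le D\le n$. Then $P(\mathcal E_\alpha^c)\le8De^{-c_0n/D}$ and*

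$$
E\Big[\big\|\hat\beta_\alpha-\beta_\alpha-(\Omega+N\alpha I)^{-1}\bar z\big\|_\Omega^2\,1_{\mathcal E_\alpha}\Big]\le C\frac Dn\Big\{\Big(\frac Dn\Big)^\chi+B(\alpha)\Big\}.
$$

The same vector $\bar z$ appears for every $\alpha$, so the expansion extends to signed combinations of ridge portfolios.

## 4 Second level of regularization

### 4.1 An oracle inequality and efficiency

For a filter $q$, define

$$
R(q)=\sum_ih_i\{1-q(\lambda_i)\}^2+\frac vn\sum_iq(\lambda_i)^2 .
$$

**Proposition 2.** *Under Assumption C, take any split and grid. Let $\alpha_1<\dots<\alpha_J$ belong to $\mathcal G$, and let $q(\lambda)=\sum_jc_j\lambda/(\lambda+\alpha_j)$ with real $c_j$. If $\max\{1,d(\alpha_1)\}\le D\le n$, then*

$$
\frac{E\ell(\hat\omega)}{(1+\theta)^2}\le\Bigg[\sqrt{R(q)}+C\sum_j|c_j|\sqrt{\frac Dn\Big\{\Big(\frac Dn\Big)^\chi+B(\alpha_J)\Big\}}\Bigg]^2+\frac{CK}m+8De^{-c_0n/D}+8Ke^{-c_0m/K}.
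$$

The term $R(q)$ has coefficient one, and $N$ does not appear. A single ridge filter already gives efficiency.

**Proposition 3.** *Let Assumption C hold with fixed constants, and let $\theta$ stay in a compact subset of $(0,\infty)$. Suppose that some sequence $\alpha_T\in[e^{-\log^2T},1]$ satisfies $B(\alpha_T)\to0$ and $d(\alpha_T)=o(T/\log T)$. Then $L_T=E\ell(\hat\omega)\to0$ and*

$$
\hat\omega'\Sigma\hat\omega=\sigma^2+O_p\Big(\sqrt{\tfrac{\log T}T}\Big),\qquad |\hat\omega'\mu-\sigma\sqrt\theta|+|\hat\theta-\theta|=O_p\Big(\sqrt{\tfrac{\log T}T}+L_T\Big).
$$

By (2), such a sequence exists under Assumptions A and B. The investor need not know it. When $\gamma=1$, the condition on $d$ holds if $\alpha_TT/\log T\to\infty$. The corresponding condition in Koné (2021) is $\alpha_1\alpha_2\sqrt T\to\infty$.

### 4.2 The exact minimax loss

The following is our main result. Recall that $p=\gamma/(a+\gamma)$.

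**Proposition 4.** *Fix the constants $\gamma,\tau,a,S,k,\kappa,v$.*

*(i) Uniformly over all $N$ and all markets satisfying Assumptions A–C,*

$$
E\ell(\hat\omega)\le(1+\theta)^2p^p(1-p)^{1-p}\big\{S^p\tau^{1-p}-h^p+o(1)\big\}(v/T)^{1-p}.
$$

*(ii) Fix $\theta_0>0$, put $h_0=\theta_0/(1+\theta_0)$, and suppose $S^p\tau^{1-p}>h_0^p$. Let $\mathcal P_T$ consist of the markets on $\mathbb R^N$ that satisfy Assumptions A–C and $\theta_0\le\theta\le\theta_0+1/\log T$. There is $\kappa_0=\kappa_0(k,\theta_0,v)$ such that, if $\kappa\ge\kappa_0$ and $N/T^p\to\infty$, then*

$$
\inf_{\tilde\omega}\sup_{\mathcal P_T}E\ell(\tilde\omega)\sim\sup_{\mathcal P_T}E\ell(\hat\omega)\sim(1+\theta_0)^2p^p(1-p)^{1-p}\big\{S^p\tau^{1-p}-h_0^p\big\}(v/T)^{1-p},
$$

*where the infimum is over all rules.*

*(iii) If $v=1/(1+\theta_0)$, statement (ii) remains true when $\mathcal P_T$ is restricted to its Gaussian members.*

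The proof shows that Assumptions A and B force $S^p\tau^{1-p}\ge h^p$. Thus the inequality in (ii) excludes only boundary or empty classes. The restriction on $N$ is satisfied whenever $N$ is at least proportional to $T$.

With Koné's exponents, the rate is $T^{-(\nu+1)/(\nu+2)}$ and

$$
p^p(1-p)^{1-p}=\frac{(\nu+1)^{(\nu+1)/(\nu+2)}}{\nu+2}.
$$

The least favorable market has one strong factor, which carries almost all of the Sharpe ratio. It also has of order $T^p$ weak assets with equal variances and small premia. The subtracted term $h^p$ in (1) is the part of the two bounds used up by the strong factor. By (iii), at the Gaussian noise level the whole class is asymptotically no harder than its Gaussian members.

### 4.3 The role of the assumptions

**Proposition 5.** *(i) Fix $\theta>0$ and let $N/T\to\rho\in(0,\infty)$. The markets $\mathcal N(\mu,I)$ with $\|\mu\|^2=\theta$ satisfy Assumptions A (with $\gamma=1$) and C with fixed constants. For every rule, some sequence of these markets has*

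$$
\limsup E\,SR(\tilde\omega)\le\frac{\theta}{\sqrt{\theta+\rho}}<\sqrt\theta .
$$

*(ii) There are two sequences of two-asset markets, satisfying Assumptions A and B with fixed constants, such that no rule has $E\ell(\tilde\omega)\to0$ along both.*

Part (i) is the bound of Pav (2014), in a minimax form that covers all rules. It shows that Proposition 2 of Koné (2021) cannot hold under the trace condition alone. The proof there replaces the regularized population inverse by the true inverse without controlling the bias. Part (ii) shows that some tail condition is also needed.

## 5 Conclusion

For i.i.d. returns under trace, source and moment conditions, formula (1) gives the minimax loss in squared Sharpe ratio within the range stated in Proposition 4. A data-driven double regularization attains it.

The optimality result is asymptotic and concerns the worst case over spectra. The choices in (3) are made for the proofs, and we make no numerical claim for short samples. We do not treat serial dependence, the endpoint $k=4$, or the spectral cut-off and Landweber-Fridman versions of Koné's rule.

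## 6 Proofs

Except in Section 6.7, we divide returns by $\sqrt N$ and multiply weights by $\sqrt N$. Portfolio returns do not change, the $\lambda_i$ become the eigenvalues of $\Omega$, and $N\alpha$ becomes $\alpha$. Under Assumption C, $\|1-b'r\|_{L^k}\le1+\kappa$ whenever $\|b\|_\Omega\le1$.

### 6.1 Preliminary lemmas

**Lemma 1.** *For $w\in\mathbb R^N$ and $y=\min_{c\in\mathbb R}\|cw-\beta\|_\Omega^2$,*

$$
\frac{(1+\theta)^2y}{1+(1+\theta)y}\le\ell(w)\le(1+\theta)^2\min\{1,\|w-\beta\|_\Omega^2\}.
$$

*Proof.* For $w\ne0$ we have $y=h-(w'\mu)^2/\|w\|_\Omega^2$ and $w'\Sigma w=\|w\|_\Omega^2-(w'\mu)^2$. Hence $SR(w)^2=(h-y)/(1-h+y)$, which also holds for $w=0$. The left side of the lemma therefore equals $\theta-SR(w)^2$. This proves the lower bound, and the upper bound when $w'\mu>0$, since $y\le\min\{h,\|w-\beta\|_\Omega^2\}$. If $w'\mu\le0$, then $\|w-\beta\|_\Omega^2\ge h$ and $\ell(w)=\theta\le(1+\theta)^2h$. ∎

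**Lemma 2.** *Under Assumption C, let $x$ be a linear image of $r$ with $H=Exx'\preceq I$ and $\operatorname{tr}H\le D$, where $D\ge1$. Let $A=xx'-H$, and let $\Delta$ be the average of $n$ independent copies of $A$. Then*

$$
\big\|\,\|x\|\,\big\|_{L^k}\le\kappa\sqrt D,\qquad EA^2\preceq\kappa^4DH,\qquad P(\Delta\not\succeq-I/2)\le8De^{-c_0n/D}.
$$

*Proof.* Minkowski's inequality gives $\|\sum_ix_i^2\|_{L^{k/2}}\le\kappa^2\operatorname{tr}H$. By Cauchy–Schwarz,

$$
u'EA^2u\le E\|x\|^2(u'x)^2\le\kappa^4D\,u'Hu .
$$

If $\|H\|\le1/2$, then $\Delta\succeq-I/2$ surely. Otherwise we use Theorem 7.7.1 of Tropp (2015). It states that for independent centered symmetric matrices with $\lambda_{\max}(X_t)\le1$ and $\sum_tEX_t^2\preceq V$, and for $u\ge\|V\|^{1/2}+1/3$,

$$
P\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big)\le4\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+u/3}\Big).
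$$

Take $X_t=-A_t$, $V=n\kappa^4DH$ and $u=n/2$. If $n\ge36\kappa^4D$, the condition on $u$ holds and the bound is at most $8De^{-n/(10\kappa^4D)}$. For smaller $n$ the claim is trivial with $c_0=1/(36\kappa^4)$. ∎

**Lemma 3.** *Gaussian markets satisfy Assumption C with $\kappa=1+\|\mathcal N(0,1)\|_{L^k}$ and $v=1-h$.*

*Proof.* For the first inequality, separate $u'r$ into its mean and its centered part. For the second, write $u=c\beta+u_\perp$ with $u_\perp'\Omega\beta=0$. Then $u_\perp'r$ is centered and independent of $\beta'r\sim\mathcal N(h,h(1-h))$. The Gaussian moments give

$$
E\varepsilon^2(\beta'r)^2=h(1-h)\{1-2h(1-h)\}\le h(1-h).
$$

Hence $E\varepsilon^2(u'r)^2\le(1-h)(c^2h+\|u_\perp\|_\Omega^2)=(1-h)\|u\|_\Omega^2$. ∎

**Lemma 4.** *Let $\delta$ be uniform on the sphere of radius $\varrho$ in $\mathbb R^d$, with $d\ge2$. Suppose that its posterior density is proportional to $e^{\delta'Y}$ for a statistic $Y$. Put $\bar t=\varrho^{-2}E\|E[\delta\mid\text{data}]\|^2$. Then every estimator satisfies $E\|\tilde\delta-\delta\|^2\ge\varrho^2(1-\bar t)$, and*

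$$
\frac{\bar t}{(1-\bar t)^2}\le\frac{\varrho^2E\|Y\|^2}{(d-1)^2}.
$$

*Proof.* The first claim is the optimality of the posterior mean. Given the data, the cosine $U$ of the angle between $\delta$ and $Y$ has density proportional to $e^{\varrho\|Y\|u}(1-u^2)^{(d-3)/2}$. Integrating the derivative of $e^{\varrho\|Y\|u}(1-u^2)^{(d-1)/2}$ over $[-1,1]$ gives

$$
(d-1)E[U\mid\text{data}]=\varrho\|Y\|\,E[1-U^2\mid\text{data}].
$$

By symmetry, $t=E[U\mid\text{data}]^2$ equals $\varrho^{-2}\|E[\delta\mid\text{data}]\|^2$. Thus $(d-1)\sqrt t\le\varrho\|Y\|(1-t)$, an inequality that also holds when $Y=0$. Square it and apply Jensen's inequality to the convex function $t/(1-t)^2$. ∎

### 6.2 Proof of Proposition 1

Put $x_t=(\Omega+\alpha I)^{-1/2}r_t$, and define $A_t$ and $\Delta$ as in Lemma 2. Then

$$
G=(\Omega+\alpha I)^{-1/2}(\hat\Omega+\alpha I)(\Omega+\alpha I)^{-1/2}=I+\Delta .
$$

Since $\mathcal E_\alpha=\{G\succeq I/2\}$, Lemma 2 gives the probability bound.

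Let $e_t=1-\beta_\alpha'r_t$, so that $E[r_te_t]=\alpha\beta_\alpha$. Define

$$
U=\frac1n\sum_{t\le n}(x_te_t-Ex_te_t),\qquad U_0=\frac1n\sum_{t\le n}x_t\varepsilon_t .
$$

Then $(\Omega+\alpha I)^{1/2}(\hat\beta_\alpha-\beta_\alpha)=G^{-1}U$. It suffices to bound $E\|G^{-1}U-U_0\|^21_{\mathcal E_\alpha}$.

Let $y_t$ be $x_t\varepsilon_t1\{\|x_t\varepsilon_t\|\le\sqrt n\}$ minus its mean, and let $\bar y$ be the average of the $y_t$. We have

$$
G^{-1}U-U_0=G^{-1}(U-U_0)+(G^{-1}-I)(U_0-\bar y)-G^{-1}\Delta\bar y .
$$

On $\mathcal E_\alpha$, $\|G^{-1}\|\le2$ and $\|G^{-1}-I\|\le1$. We bound the three vectors in turn.

First, $e_t-\varepsilon_t=r_t'(\beta-\beta_\alpha)$ has second moment $B(\alpha)$. Cauchy–Schwarz gives

$$
E\|U-U_0\|^2\le\kappa^4DB(\alpha)/n .
$$

Second, Hölder's inequality gives $E\|x_t\varepsilon_t\|^{k/2}\le CD^{k/4}$. Hence

$$
E\|U_0-\bar y\|^2\le\frac1nE\big[\|x_1\varepsilon_1\|^21\{\|x_1\varepsilon_1\|>\sqrt n\}\big]\le C\frac Dn\Big(\frac Dn\Big)^{(k-4)/4}.
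$$

Third, write $n^2\Delta\bar y=\sum_{s\ne t}A_sy_t+\sum_tA_ty_t$. Two off-diagonal terms are orthogonal unless they involve the same pair of indices. Therefore

$$
n^4E\|\Delta\bar y\|^2\le4n^2E\|A_1y_2\|^2+2nE\|A_1y_1\|^2+2n^2\|EA_1y_1\|^2 .
$$

We have $\|y_t\|\le2\sqrt n$ and $E\|y_t\|^2\le CD$. Lemma 2 then gives

$$
E\|A_1y_2\|^2\le CD^2,\qquad E\|A_1y_1\|^2\le4n\operatorname{tr}EA_1^2\le CnD^2 .
$$

For a unit vector $u$, also $|u'EA_1y_1|^2\le E\|A_1u\|^2E\|y_1\|^2\le CD^2$. Thus $E\|\Delta\bar y\|^2\le CD^2/n^2$. Since $D\le n$, the three bounds prove the proposition. ∎

### 6.3 Proof of Proposition 2

By Lemma 1 and $\ell(\hat\omega)=\ell(\hat b)$, it suffices to bound $E\min\{1,\|\hat b-\beta\|_\Omega^2\}$. Let $b_*$ be the $\Omega$-orthogonal projection of $\beta$ on $\mathcal V$. Then

$$
\|\hat b-\beta\|_\Omega^2=\|b_*-\beta\|_\Omega^2+\|\hat b-b_*\|_\Omega^2,
$$

and both $\|b_*\|_\Omega$ and $\|b_*-\beta\|_\Omega$ are at most one.

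*The first term.* We have

$$
\sum_jc_j\hat\beta_{\alpha_j}-\beta=\{q(\Omega)-I\}\beta+q(\Omega)\Omega^{-1}\bar z+\sum_jc_j\,\mathrm{rem}_j,
$$

where $\mathrm{rem}_j$ is the remainder in Proposition 1 at $\alpha_j$. The vector $\bar z$ is centered and has covariance at most $v\Omega/n$. The sum of the first two terms therefore has expected squared $\Omega$-norm at most $R(q)$.

Now $\mathcal E_{\alpha_1}\subset\mathcal E_{\alpha_j}$, $d(\alpha_j)\le D$ and $B(\alpha_j)\le B(\alpha_J)$. Apply Proposition 1 and Minkowski's inequality on $\mathcal E_{\alpha_1}$, and use $\|b_*-\beta\|_\Omega\le1$ on its complement. This bounds $E\|b_*-\beta\|_\Omega^2$ by the squared bracket in Proposition 2 plus $8De^{-c_0n/D}$.

*The second term.* Condition on $r_1,\dots,r_n$. For $t>n$, let $x_t$ be the vector of returns on an $\Omega$-orthonormal basis of $\mathcal V$, and identify elements of $\mathcal V$ with their coordinates. Then $Ex_tx_t'=I$, the dimension is at most $K$, and $Ex_t(1-b_*'x_t)=0$.

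Let $\Delta=m^{-1}\sum_{t>n}x_tx_t'-I$. By Lemma 2, the event $\mathcal F=\{\Delta\succeq-I/2\}$ fails with probability at most $8Ke^{-c_0m/K}$. On $\mathcal F$,

$$
\hat b-b_*=(I+\Delta)^{-1}\frac1m\sum_{t>n}x_t(1-b_*'x_t).
$$

Consequently,

$$
E\|\hat b-b_*\|^21_{\mathcal F}\le4\kappa^2(1+\kappa)^2K/m. \tag{4}
$$

Adding the bounds completes the proof. ∎

### 6.4 Proof of Proposition 3

Rounding $\alpha_T$ to the grid changes $B(\alpha_T)$ and $d(\alpha_T)$ by factors $1+o(1)$. Use the preceding proof with $J=1$, $c_1=1$ and $D=\max\{1,d(\alpha_1)\}$. Since $R(q)\le B(\alpha_1)+vd(\alpha_1)/n$, we obtain $L_T\to0$ and $\|\hat b-\beta\|_\Omega\to_p0$.

Keep the coordinates of Section 6.3, and let $\bar x$ be the average of the $x_t$. By (4) and Lemma 2,

$$
\|\hat b-b_*\|+\|\bar x-Ex\|=O_p(\sqrt{K/m}),\qquad \|\Delta\|=O_p(K/\sqrt m).
$$

The vector $b_*$ is fixed given the first sample. Hence $b_*'\Delta b_*$ and $b_*'(\bar x-Ex)$ are $O_p(m^{-1/2})$. Since $K^3=o(m)$, the same bounds hold with $\hat b$ in place of $b_*$.

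The normal equations give $\hat h=\hat b'\bar x=\hat b'(I+\Delta)\hat b$. Therefore

$$
\hat b'\mu=\hat h+O_p(m^{-1/2}),\qquad \hat b'\Sigma\hat b=\hat h(1-\hat h)+O_p(m^{-1/2}).
$$

In particular $\hat h=h+o_p(1)$. With probability tending to one, $\hat\omega=\sigma\hat b/\sqrt{\hat h(1-\hat h)}$ and $SR(\hat\omega)>0$. It follows that

$$
\hat\omega'\Sigma\hat\omega=\sigma^2+O_p(m^{-1/2}),\qquad SR(\hat\omega)^2=\hat\theta+O_p(m^{-1/2}).
$$

Finally, $\theta-SR(\hat\omega)^2=O_p(L_T)$ and $\hat\omega'\mu=SR(\hat\omega)\sqrt{\hat\omega'\Sigma\hat\omega}$. These give the remaining claims. ∎

### 6.5 Proof of Proposition 4(i)

*Step 1: an optimal filter.* Because $(1-p)\gamma=pa$, the weighted arithmetic-geometric mean inequality gives

$$
(1-p)s^{\gamma/2}+ps^{-a/2}\ge1\qquad(s>0).
$$

Define

$$
Q_0(s)=\begin{cases}\max\{0,\,1-ps^{-a/2}\},&s\le1,\\ \min\{1,\,(1-p)s^{\gamma/2}\},&s\ge1.\end{cases}
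$$

This function is continuous, equals zero near zero, and equals one for large $s$. It satisfies

$$
0\le Q_0(s)\le(1-p)s^{\gamma/2},\qquad 0\le1-Q_0(s)\le ps^{-a/2}. \tag{5}
$$

*Step 2: approximation by ridge filters.* Fix $\eta\in(0,1)$. Put $y=1/(1+s)$ and $L=\lceil a/2\rceil$. The function

$$
\frac{1-Q_0-y^L}{y^L(1-y)}
$$

extends continuously to $y\in[0,1]$. Approximate it uniformly within $\eta/2$ by a polynomial $\Pi$, and put $F_1=y^L+y^L(1-y)\Pi(y)$. Then

$$
|F_1-(1-Q_0)|\le\tfrac\eta2\,y^L(1-y).
$$

Also $F_1(s)=M(s)/(1+s)^J$ for some $J$, where $M$ is a polynomial of degree at most $J-L$ with $M(0)=1$.

Put $F(s)=M(s)/\prod_{j=1}^J(1+s/s_j)$. For $s_j\ge1/2$,

$$
\Big|\frac{1+s}{1+s/s_j}-1\Big|\le2|s_j-1|(1-y).
$$

Since $F_1/y^L$ is bounded, $|F-F_1|\le\frac\eta2y^L(1-y)$ whenever all $s_j$ lie in a sufficiently small open interval around one. Fix distinct $t_1<\dots<t_J$ in that interval.

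For $(s_j)$ near $(t_j)$, partial fractions give $F(s)=\sum_jc_js_j/(s+s_j)$. The coefficients $c_j$ are bounded and sum to $F(0)=1$. Thus $Q=1-F=\sum_jc_js/(s+s_j)$ satisfies

$$
|Q(s)-Q_0(s)|\le\eta y^L(1-y)\le\eta\min\{s^{\gamma/2},s^{-a/2}\}\le\eta. \tag{6}
$$

*Step 3: the risk of the filter.* Put $\Lambda=1/\log T$. Let $S_1$, $\tau_1$ and $H_1$ be the sums of $h_i\lambda_i^{-a}$, $\lambda_i^\gamma$ and $h_i$ over $\lambda_i>\Lambda$. Let $S_2$ and $\tau_2$ be the first two sums over the remaining indices.

Fix $\xi>0$, and put $S'=S_2+\xi$ and $\tau'=\tau_2+\xi$. Define $\alpha_*$ and $X$ by

$$
X=pS'\alpha_*^a=(1-p)v\tau'\alpha_*^{-\gamma}/n .
$$

Taking the weighted geometric mean of these two expressions gives

$$
X=p^p(1-p)^{1-p}S'^p\tau'^{1-p}(v/n)^{1-p}. \tag{7}
$$

Uniformly over the markets, $\alpha_*\asymp T^{-1/(a+\gamma)}$. Let $\alpha_j$ be the grid point nearest to $t_j\alpha_*$. Then $s_j=\alpha_j/\alpha_*\to t_j$ uniformly, so $q(\lambda)=Q(\lambda/\alpha_*)$ is admissible in Proposition 2 for large $T$.

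For large $T$ we also have $Q_0(\lambda_i/\alpha_*)=1$ whenever $\lambda_i>\Lambda$. There are at most $\tau\Lambda^{-\gamma}$ such indices. By (5) and (6),

$$
\sum_ih_i\{1-q(\lambda_i)\}^2\le\alpha_*^a\{(p+\eta)^2S_2+\eta^2S_1\},
$$

$$
\sum_iq(\lambda_i)^2\le(1-p+\eta)^2\tau_2\alpha_*^{-\gamma}+4\tau\Lambda^{-\gamma}.
$$

Choose $\eta$ small in terms of $\xi,S,\tau,p$. For large $T$, the right sides are then at most $p^2S'\alpha_*^a$ and $(1-p)^2\tau'\alpha_*^{-\gamma}$. Hence $R(q)\le pX+(1-p)X=X$.

Take $D=\tau\alpha_1^{-\gamma}\asymp T^p$. By (2), $D\ge d(\alpha_1)$ and $B(\alpha_J)\to0$. Also $K/m=O(\log^4T/T)$. Proposition 2 now gives, uniformly,

$$
E\ell(\hat\omega)\le(1+\theta)^2\{X+o(T^{-(1-p)})\}. \tag{8}
$$

*Step 4: the contribution of the large eigenvalues.* If some eigenvalue exceeds $\Lambda$, then $S_1\ge H_1\lambda_{\max}^{-a}$ and $\tau_1\ge\lambda_{\max}^\gamma$. In every case, therefore, $S_1^p\tau_1^{1-p}\ge H_1^p$. Applied to all indices, the same argument gives $S^p\tau^{1-p}\ge h^p$.

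Hölder's inequality gives

$$
S_1^p\tau_1^{1-p}+S_2^p\tau_2^{1-p}\le S^p\tau^{1-p}.
$$

Since $h-H_1\le S\Lambda^a$, we obtain

$$
S_2^p\tau_2^{1-p}\le S^p\tau^{1-p}-h^p+(S\Lambda^a)^p .
$$

Insert this in (7) and (8). Let $T\to\infty$ and then $\xi\to0$, using the uniform continuity of $(x,y)\mapsto x^py^{1-p}$ on bounded sets. ∎

### 6.6 Proof of Proposition 4(ii) and (iii)

Part (i) gives the upper bounds, so it remains to prove the lower bounds.

*Step 1: a factor.* For (ii), fix $v_0\in[v/2,v)$. We construct a scalar $f$ and a positive function $s=s(f)$ such that, with $e=1-f$,

$$
Ef=Ef^2=h_0,\qquad Es^2=1,\qquad Es^2e^2=v_0,\qquad Ef^2e^2\le v_0h_0. \tag{9}
$$

Choose $M>0$ with $(1+M)^2>v$. With a small probability $\iota$, draw $f$ from the law on $\{-M,1/2\}$ under which $Ef(1-f)=0$. Otherwise draw it from a Bernoulli law, chosen so that $Ef=h_0$ overall. Then $Ef^2=h_0$, and $Ef^2e^2\le vh_0/2$ for small $\iota$.

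The variable $e^2$ takes the values $0$ and $(1+M)^2$. Some strictly positive law on the four atoms of $f$ therefore gives it mean $v_0$. Let $s^2$ be the density of that law with respect to the law of $f$. Both $f$ and $s$ are bounded in terms of $\theta_0$ and $v$ alone.

For (iii), take $f\sim\mathcal N(h_0,h_0(1-h_0))$, $s=1$ and $v_0=v=1-h_0$. The equalities in (9) again hold. In both cases put $g=s^2e/v_0$, so that $Ege=1$.

*Step 2: the markets.* Fix $S_0<S$ and $\tau_0<\tau$ with $\Gamma_0=S_0^p\tau_0^{1-p}-h_0^p>0$. Put

$$
\varphi=\frac{h_0^p}{S_0^p\tau_0^{1-p}},\qquad \lambda_0=(\varphi\tau_0)^{1/\gamma},\qquad S_2=(1-\varphi)S_0,\qquad \tau_2=(1-\varphi)\tau_0 .
$$

Then $h_0\lambda_0^{-a}=\varphi S_0$ and $S_2^p\tau_2^{1-p}=\Gamma_0$. Define $\lambda$, $\varrho$ and $d$ by

$$
pS_2\lambda^a=(1-p)v_0\tau_2\lambda^{-\gamma}/T,\qquad \varrho^2=S_2\lambda^a,\qquad d=\lfloor\tau_2\lambda^{-\gamma}\rfloor .
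$$

We have $d\asymp T^p$, so $2\le d<N$ eventually. Moreover,

$$
p\varrho^2=p^p(1-p)^{1-p}\Gamma_0(v_0/T)^{1-p},\qquad \frac{T\varrho^2}{v_0d}\to\frac{1-p}p. \tag{10}
$$

Let $\delta\in\mathbb R^d$ have norm $\varrho$, and pad it with zeros to length $N-1$. For $\zeta\sim\mathcal N(0,I_{N-1})$ independent of $f$, set

$$
z=g\delta+s\zeta,\qquad x=(f/\sqrt{h_0},\,z),\qquad r=Wx,
$$

where

$$
W^2=\operatorname{diag}\big(\lambda_0,\ \lambda I_d,\ (NT)^{-1/\gamma}I_{N-1-d}\big).
$$

In case (iii) these markets are Gaussian. All error terms below are uniform in $\delta$.

*Step 3: the markets belong to $\mathcal P_T$.* We have $Exx'=I+O(\varrho)$ in operator norm and $Exe=(0,\delta)$. The coefficient in the regression of one on $x$ is therefore

$$
b_\delta=W\beta=(\sqrt{h_0},0)+(Exx')^{-1}(0,\delta)=(\sqrt{h_0},\delta)+O(\varrho^2). \tag{11}
$$

Also $h=h_0+(0,\delta)'(Exx')^{-1}(0,\delta)=h_0+\varrho^2(1+o(1))$. Thus $\Sigma$ is positive definite and $\theta$ lies in the required interval for large $T$.

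The plane spanned by the first axis and $(0,\delta)$ contains $\beta$ and is invariant under $\Omega$. On its orthogonal complement, $\Omega=W^2$. In the natural orthonormal basis of the plane,

$$
\Omega=\begin{pmatrix}\lambda_0&O(\varrho\sqrt\lambda)\\O(\varrho\sqrt\lambda)&\lambda(1+O(\varrho^2))\end{pmatrix},\qquad \beta=\begin{pmatrix}\sqrt{h_0/\lambda_0}+O(\varrho^2)\\(\varrho+O(\varrho^2))/\sqrt\lambda\end{pmatrix}.
$$

The trace and determinant show that the two eigenvalues are $\lambda_0(1+o(1))$ and $\lambda(1+o(1))$. The eigenvectors are rotated by an angle $O(\varrho\sqrt\lambda)$. The corresponding $h_i$ are thus $h_0+o(1)$ and $\varrho^2(1+o(1))$, and all other $h_i$ vanish. It follows that

$$
\sum_ih_i\lambda_i^{-a}\to\varphi S_0+S_2=S_0,\qquad \sum_i\lambda_i^\gamma\to\varphi\tau_0+\tau_2=\tau_0 .
$$

Assumptions A and B hold for large $T$.

In case (iii), Assumption C follows from Lemma 3 because $\theta\ge\theta_0$. In case (ii), $f$, $g$ and $s$ are bounded, so $\|u'x\|_{L^k}\le\kappa_0\|u'x\|_{L^2}$ for large $T$, with $\kappa_0=\kappa_0(k,\theta_0,v)$. We take $\kappa_0$ at least as large as the constant in Lemma 3.

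By (11), $\|\varepsilon-e\|_{L^4}=O(\varrho)$. For $u=(u_0,u_1)$, equation (9) then gives

$$
E\varepsilon^2(u'x)^2=Ee^2\big(u_0f/\sqrt{h_0}+s\,u_1'\zeta\big)^2+O(\varrho)\|u\|^2\le\{v_0+O(\varrho)\}\|u\|^2 .
$$

Since $v_0<v$, Assumption C holds for large $T$.

*Step 4: a portfolio estimates $\delta$.* Given a rule $\tilde\omega$, write $w=W\tilde\omega=(w_0,w_1,w_2)$, in blocks of sizes $1$, $d$ and $N-1-d$. Let $\tilde\delta$ be the projection of $\sqrt{h_0}\,w_1/w_0$ on the ball of radius $\varrho$, with $\tilde\delta=0$ if $w_0=0$. Put $y=\min_c\|c\tilde\omega-\beta\|_\Omega^2$.

If $y\le4\varrho^2$, then by (11) some $c$ satisfies

$$
\|cw-(\sqrt{h_0},\delta)\|\le\sqrt y+O(\varrho^2).
$$

Consequently $cw_0=\sqrt{h_0}+O(\varrho)$ and $\|cw_1\|=O(\varrho)$. Hence $\sqrt{h_0}\,w_1/w_0=cw_1+O(\varrho^2)$, and $\|\tilde\delta-\delta\|\le\sqrt y+O(\varrho^2)$. If $y>4\varrho^2$, use $\|\tilde\delta-\delta\|\le2\varrho$. In both cases,

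$$
\|\tilde\delta-\delta\|^2\le\min\{y,4\varrho^2\}+O(\varrho^3).
$$

The lower bound in Lemma 1 is increasing in $y$, so

$$
\ell(\tilde\omega)\ge(1+\theta_0)^2\|\tilde\delta-\delta\|^2-O(\varrho^3). \tag{12}
$$

*Step 5: the Bayes risk.* Draw $\delta$ uniformly from its sphere. The law of $f$ does not depend on $\delta$, and $\|\delta\|$ is constant. The posterior is therefore proportional to $e^{\delta'Y}$, where $Y$ consists of the first $d$ coordinates of $\sum_tg_tz_t/s_t^2$.

Given $\delta$ and the factors,

$$
Y\sim\mathcal N(\mathcal I\delta,\mathcal II_d),\qquad \mathcal I=\sum_{t\le T}s_t^2e_t^2/v_0^2 .
$$

Here $E\mathcal I=T/v_0$ and $E\mathcal I^2\sim(T/v_0)^2$. By (10),

$$
\frac{\varrho^2E\|Y\|^2}{(d-1)^2}=\frac{\varrho^4E\mathcal I^2+\varrho^2d\,E\mathcal I}{(d-1)^2}\to\Big(\frac{1-p}p\Big)^2+\frac{1-p}p=\frac{1-p}{p^2}.
$$

The function $t/(1-t)^2$ is increasing, so Lemma 4 gives $\limsup\bar t\le1-p$. Hence $E\|\tilde\delta-\delta\|^2\ge p\varrho^2(1-o(1))$, uniformly over rules.

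Combining this with (10) and (12), every rule has average loss at least

$$
(1-o(1))(1+\theta_0)^2p^p(1-p)^{1-p}\Gamma_0(v_0/T)^{1-p}.
$$

The supremum over $\mathcal P_T$ is at least this average. Let $S_0\uparrow S$, $\tau_0\uparrow\tau$ and, in case (ii), $v_0\uparrow v$. ∎

### 6.7 Proof of Proposition 5

(i) We have $\operatorname{tr}\Omega/N\le1+\theta$, and Lemma 3 gives Assumption C. Draw $\mu$ uniformly from the sphere of radius $\sqrt\theta$. Lemma 4 applies with $Y=\sum_tr_t$ and $E\|Y\|^2=T^2\theta+NT$. It gives $\limsup\bar t\le\theta/(\theta+\rho)$. The average Sharpe ratio of any rule is at most

$$
E\|E[\mu\mid\text{data}]\|\le\sqrt{\theta\bar t}.
$$

For each $T$, choose a value of $\mu$ at which the rule does no better than this average.

(ii) Let $u_1,u_2$ be the coordinate vectors of $\mathbb R^2$. In market $j$, set

$$
r=(1,1)'+\zeta+TZu_j,
$$

where $\zeta\sim\mathcal N(0,I_2)$. The independent variable $Z$ equals $1$ or $-1$ with probability $1/(2T^2)$ each, and equals zero otherwise.

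Then $\mu=(1,1)'$ and $\Sigma=I+u_ju_j'$ do not depend on $T$, so Assumptions A and B hold with fixed constants. The optimal directions are $(1,2)'$ and $(2,1)'$. By scale invariance and compactness, the sum of the two losses is bounded below by a positive constant over all portfolios.

The two samples can be coupled to agree with probability at least $1-1/T$. The sum of the two expected losses therefore stays bounded away from zero for every rule. ∎
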